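# Deterministic volume approximation for oracle polytopes with few edge directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic volume approximation for a full-dimensional polytope in $\mathbb R^n$ given by an optimization oracle. We are told a bound $N$ on the number of its edge directions, but not the directions themselves, and the radii of an inscribed and an enclosing ball, with log-ratio $L$. We show that $N^{\mathrm{poly}(1/\varepsilon)}L^{O(1)}$ oracle calls determine the volume within a factor $e^{\varepsilon n}$. With no bound on the edge directions, polynomially many calls are known to leave a factor $n^{\Omega(n)}$. Our algorithm is non-uniform: it reads a table that depends only on $n,N,\varepsilon$ and whose existence we prove probabilistically. Given the table, the number of real arithmetic operations obeys the same bound. The main step is a small sample that replaces the Gaussian distribution for all polytopes with $N$ edge directions at once. Finally, we show that for small $\varepsilon\ge n^{-7/2}$, deterministic algorithms need $\exp(\Omega(\varepsilon^{-2/7}))$ calls, even when the edge directions belong to a known set of size $n^2$.

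## 1 Introduction

A polytope may have exponentially many vertices and facets, yet only polynomially many *edge directions*, where parallel edges count once. Zonotopes, Minkowski sums of explicitly given point hulls, and matroid polytopes are of this kind. Such a polytope is usually accessed through an *optimization oracle*, which returns some maximizer of a given linear function.

Emiris, Fisikopoulos and Gärtner [11] consider two problems in this model. They compute the edge skeleton deterministically, with the help of the edge directions (see also [12, 19]). They approximate the volume by random walks, in the tradition of [10], and there the edge directions play no role. We ask whether the hypothesis of the first problem helps with the second: *can few edge directions take the place of randomness in volume computation?*

For general bodies, randomness is indispensable. Bárány and Füredi show that polynomially many deterministic calls leave an error factor of at least $(cn/\log n)^{n/2}$ [4], and that a factor $e^{\varepsilon n}$, for fixed small $\varepsilon$, takes exponentially many calls [5]. Their argument bounds the volume of the convex hull of few points in a ball, so it also covers polytopes given by optimization oracles. Dadush and Vempala [9], and Dadush [8] for non-symmetric bodies, reach the factor $e^{\varepsilon n}$ with $(1/\varepsilon)^{O(n)}$ calls. We know of no better oracle bound for polytopes with few edge directions.

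Throughout, $P\subset\mathbb R^n$ is a polytope with at most $N$ edge directions, where $N\ge\max(n,2)$ is given. It contains a ball of radius $r$ and lies in the ball $B(\rho)$ of radius $\rho$ about the origin. Both radii are given, and $L=2+\lg(\rho/r)$. We count oracle calls and arithmetic operations on real numbers. A *table* is a list of real numbers that is fixed before $P$ is chosen.

**Theorem 1** *Let $0<\varepsilon\le1/2$. A deterministic algorithm, using a table that depends only on $n,N,\varepsilon$, computes $\mathrm{vol}(P)$ within a factor $e^{\varepsilon n}$ with $N^{\mathrm{poly}(1/\varepsilon)}L^{O(1)}$ oracle calls and operations.*

So for $N,L$ polynomial in $n$, polynomially many calls give $\mathrm{vol}(P)^{1/n}$ to any fixed relative accuracy. We do not know how to build the table deterministically in polynomial time. The lower bounds of [4, 5] count only oracle calls, so they apply to algorithms with tables as well.

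Our second contribution, used in the first, is a rounding procedure. Let $\mathrm{ent}(K,K')$ be the natural logarithm of the least number of translates of $K'$ that cover $K$, and let $\mathcal B=B(\sqrt n)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Theorem 2** *Let $n\ge3$. A deterministic algorithm, using a table that depends only on $n,N$, finds with $(NL)^{O(1)}$ oracle calls and operations an invertible matrix $A$ such that $Q=A(P-P)$ satisfies*
$$\mathrm{ent}(Q,t\mathcal B)\le Cn\,t^{-2/5},\qquad \mathrm{ent}(\mathcal B,tQ)\le Cn\,t^{-2/5}\qquad\text{for all }t\ge1 .$$

This is a regular M-position. For general bodies, an M-position costs $2^{\Theta(n)}$ deterministic calls [9]. Our third contribution shows that exponential dependence on a power of $1/\varepsilon$ cannot be removed from Theorem 1.

**Theorem 3** *Let $n^{-7/2}\le\varepsilon\le c$. Any deterministic algorithm, with any table, that computes volumes in $\mathbb R^n$ within $e^{\varepsilon n}$ makes $\exp(c\,\varepsilon^{-2/7})$ calls in the worst case. This holds even if $L=O(\log n)$ and a superset of the edge directions of size at most $n^2$ is given.*

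Hence, for $N=n^2$, polynomially bounded $L$ and polynomially many calls, every factor $e^{\varepsilon n}$ with fixed $\varepsilon$ is achievable, whereas $\exp(o(n/\log^{7/2}n))$ is not. In particular, no fixed random string makes the algorithm of [10] correct on this class.

The closest method is Meka's [18]. He approximates the Gaussian width of an explicit point set by dimension reduction, Gaussian comparison and a grid. We follow that pattern, but preserve the subspaces spanned by edge directions instead of the distances between vertices. The plan of rounding first and measuring afterwards is that of [9]. For polytopes given by explicit inequalities, Barvinok and Rudelson [6] obtain a factor exponential in the codimension of an orthant section, and Tandon [24] obtains $C^n$ in quasi-polynomial time. These two algorithms are uniform but read every inequality, so they are not comparable to ours.

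**Applications.** Base polytopes of submodular functions on $m$ elements have at most $\binom m2$ edge directions [13], and so do their linear images. The edges of a secondary polytope are parallel to circuits of the point set [14], and a resultant polytope is a Minkowski summand of a secondary polytope [23]. So both have polynomially many edge directions when the points lie in fixed dimension. Theorem 1 applies to all of these within their affine hulls. Since each edge of a Minkowski sum is parallel to an edge of a summand, it also gives the following.

**Proposition 4** *Let $P=P_1+\dots+P_s$ be full-dimensional, with $r,\rho$ given. If each $P_i$ has an optimization oracle and at most $N$ edge directions, then $(sN)^{\mathrm{poly}(1/\varepsilon)}L^{O(1)}$ deterministic calls yield $\mathrm{vol}(P)$ within $e^{\varepsilon n}$.*

## 2 Oracles and nearest points

An optimization oracle for $P$ gives one for $D=P-P$ and for every linear image of $P$ or $D$. All these polytopes have at most $N$ edge directions. With $(nL)^{O(1)}$ calls, the ellipsoid method [15, Ch. 4] finds coordinates in which
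$$B(1)\subseteq D\subseteq B(n^2),$$
and we assume this from now on ($n\ge 3$). It also computes the point $\pi_Q(z)$ of such an image $Q$ nearest to $z$, with exponentially small error, in polynomial time. We use nearest points only in gradient iterations that tolerate such errors, so we treat them as exact.

Let $g$ be a standard Gaussian vector, $h_Q$ the support function of $Q$, and $w(Q)=\mathbb E\,h_Q(g)$. The inequalities of Sudakov and Dudley [2] state that, for $K\subseteq B(a)$ and $s>0$,
$$c\,s\sqrt{\mathrm{ent}(K,B(s))}\le w(K)\le C\int_0^a\sqrt{\mathrm{ent}(K,B(u))}\,du .$$

For a compact convex set $Q$ define
$$f_Q(z)=\max_{v\in Q}\Big(\langle v,z\rangle-\tfrac12|v|^2\Big)=\min_y\Big(h_Q(y)+\tfrac12|z-y|^2\Big),\qquad \Psi(Q)=\mathbb E f_Q(g).\tag{1}$$
The extrema are attained at $v=\pi_Q(z)$ and $y=z-v$, where $h_Q(y)=\langle v,y\rangle$. Also $f_Q(z)=\frac12|z|^2-\frac12\mathrm{dist}(z,Q)^2$ and $\nabla f_Q=\pi_Q$. If $0\in Q$, then $f_Q\ge f_Q(0)=0$, $\langle v,y\rangle\ge0$ and $|v|,|y|\le|z|$. In that case, convexity and the identity $f_Q(\lambda z)=\lambda^2f_{Q/\lambda}(z)$ give
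$$\min(\lambda,\lambda^2)f_Q(z)\le f_Q(\lambda z)\le\max(\lambda,\lambda^2)f_Q(z),\qquad\lambda\ge0.\tag{2}$$

For a list $E$ of $N$ vectors in $\mathbb R^n$, let $\mathcal F(E)$ be the set of orthogonal projections onto subspaces spanned by members of $E$. It has at most $N^d$ elements of rank $d$, and at most $(N+1)^n$ in total.

Suppose that $E$ contains the edge directions of a polytope $Q$. On the set of points that project into the relative interior of a given face, $\pi_Q$ is the orthogonal projection onto the affine hull of that face. A face is spanned by its edges, so
$$\nabla^2f_Q(z)\in\mathcal F(E)\quad\text{for almost all }z.\tag{3}$$
This is the only use we make of edge directions. We combine it with a standard interpolation (cf. [1]), in which $g_\Sigma$ denotes a centered Gaussian vector with covariance $\Sigma$, possibly singular.

**Lemma 5** *Let $V$ have a Lipschitz gradient, with $\nabla^2V$ almost everywhere in a compact set $\mathcal H$. Then, for all $x$,*
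$$\mathbb EV(x+g_\Sigma)-\mathbb EV(x+g_{\Sigma'})\le\tfrac12\max_{H\in\mathcal H}\mathrm{tr}\big((\Sigma-\Sigma')H\big).$$

*Proof.* After mollification, $V$ is smooth with Hessians in $\mathrm{conv}\,\mathcal H$. Put $x_s=x+\sqrt s\,g_\Sigma+\sqrt{1-s}\,g_{\Sigma'}$ with independent Gaussians. Integration by parts gives $\frac{d}{ds}\mathbb EV(x_s)=\frac12\mathbb E\,\mathrm{tr}((\Sigma-\Sigma')\nabla^2V(x_s))$. Integrate over $[0,1]$ and let the mollifier shrink. ∎

## 3 Replacing the Gaussian by a small sample

We are given $0<\delta\le1/8$, a step size $0<\eta\le c$ and an integer $T\ge1$. The goal is a random vector with few values that behaves like $g$, whatever the list $E$ may be.

Besides $\mathcal F(E)$, we must handle the Hessians that arise in Sect. 5. Put $\varphi(H)=H(I+\eta H)^{-1}$ and
$$\mathcal H_0(E)=\mathrm{conv}\{I-\Pi:\Pi\in\mathcal F(E)\},\qquad\mathcal H_{t+1}(E)=\mathrm{conv}\,\varphi(\mathcal H_t(E)).$$
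The set $\mathcal H_t$ is compact and consists of positive semidefinite matrices of norm at most $b_t=1/(1+t\eta)$. For an $n\times k$ matrix $X$, with $\Sigma=XX^T$, let the *distortion* $\Delta(X,E)$ be the larger of
$$\Delta_1=\max_{0\ne\Pi\in\mathcal F(E)}\frac{|\mathrm{tr}((\Sigma-I)\Pi)|}{\mathrm{tr}\,\Pi},\qquad\Delta_2=\max_{t<T}\ \max_{H\in\mathcal H_t(E)}\frac{|\mathrm{tr}((\Sigma-I)H)|}{n}.$$
To bound $\Delta_2$ we use Maurer's chain rule, specialized to linear maps.

**Proposition 6** [17] *If $\mathcal Y\subseteq B(a)$ is compact and $\mathcal L$ is a compact set of linear maps of norm at most $b$, then $w(\mathcal L\mathcal Y)\le C\big(b\,w(\mathcal Y)+a\max_{|y|=1}w(\mathcal Ly)\big)$.*

**Lemma 7** *Let $k=\lceil(2T/\delta)^C\ln N\rceil$ with $C$ large, and let $X$ have independent centered Gaussian entries of variance $1/k$. Then $\mathbb E\,\Delta(X,E)\le\delta$ for each $E$.*

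*Proof.* If $\Pi$ has rank $d$, then $k\,\mathrm{tr}(\Sigma\Pi)$ is chi-squared with $kd$ degrees of freedom. Hence
$$\Pr(\Delta_1>s)\le\sum_{d\ge1}2N^de^{-ckd\min(s,s^2)},$$
which gives $\mathbb E\Delta_1\le C\sqrt{\ln N/k}$.

Let $G$ be a standard Gaussian $n\times k$ matrix, and define
$$R(\mathcal H)=\max_{\|Y\|_F=1}\mathbb E\max_{H\in\mathcal H}\langle G,HY\rangle,\qquad R_t=R(\mathcal H_t).$$
The functional $R$ is subadditive. It is unchanged by translation, by negation and by taking convex hulls. In particular $R_0\le\sqrt{2\ln|\mathcal F(E)|}\le C\sqrt{n\ln N}$.

Since $\varphi(H)=H-\eta H\varphi(H)$, we have $\varphi(\mathcal H_t)\subseteq\mathcal H_t-\eta\,\mathcal H_t\mathcal H_{t+1}$. Prop. 6, with $\mathcal L=\mathcal H_t$ and $\mathcal Y=\mathcal H_{t+1}Y$, yields
$$R_{t+1}\le R_t+C\eta b_t(R_t+R_{t+1}).$$
As $\eta$ is small, $R_{t+1}\le e^{3C\eta b_t}R_t$. Now $\sum_{t<T}\eta b_t\le2+\ln T$, so $R_t\le(2T)^C\sqrt{n\ln N}$ for $t<T$.

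Write $X=G/\sqrt k$ and let $G'$ be an independent copy of $G$. The matrices $G_\pm=(G\pm G')/\sqrt2$ are independent standard Gaussians, and $\langle G,HG\rangle-\langle G',HG'\rangle=2\langle G_+,HG_-\rangle$ for symmetric $H$. By Jensen's inequality,
$$\mathbb E\max_{\mathcal H_t}|\mathrm{tr}((\Sigma-I)H)|\le\frac2k\,\mathbb E\max_{\mathcal H_t}|\langle G_+,HG_-\rangle|\le\frac2k(2R_t+1)\sqrt{nk}.$$
In the last step we conditioned on $G_-$ and bounded the largest absolute value by the maximum, minus the minimum, plus the absolute value at one fixed $H$. Summing over $t$ gives $\mathbb E\Delta_2\le(2T)^C\sqrt{\ln N/k}$. ∎

One matrix does not serve all lists $E$, but a short sequence of matrices does so on average.

**Lemma 8** *There are $m=(N/\delta)^{O(1)}$ matrices $X_i$ of size $n\times k$, with $\|X_i\|_F^2\le2n$, such that $\frac1m\sum_i\Delta(X_i,E)\le4\delta$ for every $E$.*

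*Proof.* Let $\theta=\delta/(3n)$. For a set $S$ of at most $n$ indices, let $q_S$ be the Gram determinant of the corresponding vectors of $E$. If $q_S\ne0$, the projection onto their span has entries $p_{Sij}/q_S$. Here $p_{Sij}$ and $q_S$ are polynomials of degree at most $2n$ in the $nN$ coordinates of $E$.

Consider the signs of all $q_S$ and all $p_{Sij}-(l\theta/n)q_S$, for integers $|l|\le\lceil n/\theta\rceil$. A family of $s$ polynomials of degree at most $d$ in $\ell$ variables has at most $(Cds)^\ell$ sign vectors [21]. Choose one list $E'$ for each sign vector that occurs. This gives at most $\exp((N/\delta)^{O(1)})$ representatives.

If $E$ has the sign vector of $E'$, then corresponding projections have equal rank and differ by at most $\theta$ in operator norm. The identity
$$\varphi(H)-\varphi(H')=(I+\eta H')^{-1}(H-H')(I+\eta H)^{-1}$$
shows inductively that $\mathcal H_t(E)$ and $\mathcal H_t(E')$ are within Hausdorff distance $\theta$. If $\mathrm{tr}\,\Sigma\le2n$, then $\Sigma-I$ has trace norm at most $3n$. Therefore $|\Delta(X,E)-\Delta(X,E')|\le\delta$.

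Draw the $X_i$ independently as in Lemma 7, conditioned on $\mathrm{tr}\,\Sigma\le2n$, an event of probability at least $1/2$. Then $\Delta(X_i,E')$ lies in $[0,2n]$ and has mean at most $2\delta$. By Hoeffding's inequality, the average exceeds $3\delta$ with probability at most $\exp(-m\delta^2/(2n^2))$. A union bound over the representatives finishes the proof. ∎

The sample is as follows. Let $g'$ be standard Gaussian in $\mathbb R^k$ and $y=\sqrt k\,g'/|g'|$. Obtain $\hat y$ by rounding each coordinate of $y$, independently and without bias, to one of the two adjacent multiples of $\delta$. Set $z=X_i\hat y$, with $i$ uniform in $\{1,\dots,m\}$.

Since $|\hat y|\le2\sqrt k$, comparing volumes shows that $\hat y$ takes at most $(C/\delta)^k$ values. Its covariance is at most $(1+\delta^2/4)I$, so $\mathbb E|X_i\hat y|^2\le3n$. The table lists the values of $z$ and their probabilities, and expectations over $z$ are computed as finite sums.

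**Theorem 9** *The vector $z$ takes at most $N^{\mathrm{poly}(T/\delta)}$ values, has mean zero, and satisfies $\mathbb E|z|^2\le3n$. Moreover:*

*(a) For every polytope $Q\subset\mathbb R^n$, of any dimension, that contains $0$ and has at most $N$ edge directions, $\frac14\Psi(Q)\le\mathbb Ef_Q(z)\le13\,\Psi(Q)$.*

*(b) If $V$ has a Lipschitz gradient and $\nabla^2V\in\mathcal H_t(E)$ almost everywhere, for some $E$ and $t<T$, then $|\mathbb EV(x+\sqrt\eta z)-\mathbb EV(x+\sqrt\eta g)|\le5\eta\delta n$ for all $x$.*

*Proof.* (a) Let $E$ contain the edge directions of $Q$. Fix $i$, and write $F(\cdot)=f_Q(X_i\,\cdot)$ and $\Delta=\Delta(X_i,E)$. Compare $X_iX_i^T$ with $(1\pm\Delta)I$ using Lemma 5, (3) and (2). This gives
$$(1-\Delta)\Psi(Q)\le\mathbb EF(g')\le(1+\Delta)\Psi(Q),$$
where the lower bound is trivial if $\Delta>1$.

By (2), the independence of $|g'|$ and $y$, and Jensen's inequality,
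$$\mathbb EF(g')\le\mathbb E\max(1,|g'|^2/k)\,\mathbb EF(y)\le2\,\mathbb EF(\hat y).$$
For the reverse bound, use $F(\hat y)\le\frac12F(2y)+\frac12F(2(\hat y-y))$. We have $\mathbb E[g'\mid y]=\lambda y$ with $\frac12\le\lambda\le1$, so $\mathbb EF(2y)\le16\,\mathbb EF(g')$.

Given $y$, the coordinates of $2(\hat y-y)$ are independent, centered and bounded by $\sqrt{2/\pi}$. Each is therefore dominated in convex order by $\sqrt{2/\pi}$ times a random sign, and hence by a standard Gaussian. So $\mathbb EF(2(\hat y-y))\le\mathbb EF(g')$, and $\mathbb EF(\hat y)\le\frac{17}2\mathbb EF(g')$. Average over $i$, using $4\delta\le1/2$.

(b) By Lemmas 5 and 8, replacing $g$ by $X_ig'$ costs at most $2\eta\delta n$ on average over $i$. It remains to replace $g'$ by $\hat y$.

Since $\mathbb E(|g'|-\sqrt k)^2\le2$ and $k\ge4/\delta^2$, the covariance of $\hat y-g'$ is at most $(\delta^2/4+2/k)I\preceq\delta^2I$. So $\xi=\sqrt\eta X_i\hat y$ and $\xi'=\sqrt\eta X_ig'$ are centered, with $\mathbb E|\xi-\xi'|^2\le2\eta\delta^2n$. As $\nabla V$ is 1-Lipschitz,
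$$|V(x+\xi)-V(x+\xi')-\langle\nabla V(x),\xi-\xi'\rangle|\le\tfrac12|\xi-\xi'|\,(|\xi|+|\xi'|).$$
By Cauchy–Schwarz, the right side has expectation at most $3\eta\delta n$. ∎

## 4 Computing the rounding

In this section $z$ is the sample for $T=1$ and $\delta=1/8$. It has $N^{O(1)}$ values, and we write $\psi(Q)=\mathbb Ef_Q(z)$. The goal is Theorem 2. A position of the required kind exists by a theorem of Pisier.

**Proposition 10** [20] *Every origin-symmetric convex body in $\mathbb R^n$ has an invertible linear image $Q_*$ with $\mathrm{ent}(Q_*,t\mathcal B)\le Cn/t$ and $\mathrm{ent}(\mathcal B,tQ_*)\le Cn/t$ for all $t\ge1$.*

We find an approximate stationary point of a potential, and show that every such point inherits regularity from $Q_*$. The stationarity condition is a multiscale analogue of the one for the Lewis ellipsoid used in [9]. Gaussian least-squares residuals also drive the rescaling in [24].

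The algorithm is as follows. Put $J=\lceil7\lg n\rceil$ and $v_j=\pi_{2^{-j}AD}(z)$, and define
$$\Phi(A)=\sum_{j=0}^J2^{j/2}\psi(2^{-j}AD)+n^{-3}\|A\|_F^2-\ln|\det A|,$$
$$\Gamma(A)=\sum_{j=0}^J2^{j/2}\,\mathrm{sym}\,\mathbb E\big[v_j(z-v_j)^T\big]+2n^{-3}AA^T,$$
where sym denotes the symmetric part. Start from $A=I$. While $\|\Gamma-I\|_F>1/4$, replace $A$ by $(I+W)A$, where $W=-n^{-C_1}(\Gamma-I)/\|\Gamma-I\|_F$ and $C_1$ is a large constant.

We bound the number of iterations. Let $W$ be symmetric with $\|W\|_F\le1/2$. Let $K\ni0$ be compact and convex, $v=\pi_K(z)$ and $y=z-v$. Inserting $(I+W)^{-1}y$ into the minimum in (1) gives
$$f_{(I+W)K}(z)\le f_K(z)+\langle v,Wy\rangle+C\|W\|_F^2|z|^2.$$
Consequently
$$\Phi((I+W)A)\le\Phi(A)+\mathrm{tr}((\Gamma-I)W)+C\big(2^{J/2}n+n^{-3}\|A\|_F^2\big)\|W\|_F^2 .$$
We have $\Phi(I)\le n^C$. Considering singular values, $\Phi(A)\ge\frac12n^{-3}\|A\|_F^2-Cn\ln n$. So $\|A\|_F\le n^C$ as long as $\Phi(A)\le\Phi(I)$, and for large $C_1$ each iteration lowers $\Phi$ by at least $n^{-C_1}/8$. The algorithm stops after $n^{O(1)}$ iterations, each using $N^{O(1)}$ nearest points, with
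$$\tfrac12I\preceq\Gamma(A)\preceq2I.\tag{4}$$
Let $Q=AD$ for the final $A$. We prove the two covering estimates in turn.

**Lemma 11** *We have $Q\subseteq B(n^4)$, and $\mathrm{ent}(Q,s\mathcal B)\le Cns^{-2/3}$ for $s\ge1$.*

*Proof.* The numbers $a_j=\mathbb E\langle v_j,z-v_j\rangle$ are nonnegative. Taking the trace in (4) gives $a_j\le2n2^{-j/2}$ and $\|A\|_F\le n^2$. Hence $Q\subseteq B(n^4)$.

For $j\ge J$ it follows that $\psi(2^{-j}Q)\le2^{-j}n^4\,\mathbb E|z|\le2n2^{-j/2}$. For $1\le j\le J$, inserting $y=z-v_j$ into (1) gives $\psi(2^{1-j}Q)\le\psi(2^{-j}Q)+a_j$. Thus $\psi(2^{-j}Q)\le Cn2^{-j/2}$ for all $j\ge0$. By Theorem 9(a) and monotonicity, $\Psi(Q/t)\le Cnt^{-1/2}$ for all $t\ge1$.

Restrict the maximum in (1) to $(Q\cap2s\mathcal B)/t$ and take $t=s^{4/3}$:
$$w(Q\cap2s\mathcal B)\le t\,\Psi(Q/t)+2s^2n/t\le Cns^{2/3}.$$
Sudakov's inequality gives $\mathrm{ent}(Q\cap2s\mathcal B,\frac s2\mathcal B)\le Cns^{-2/3}$. The part of $Q$ in any translate of $2s\mathcal B$ lies in a translate of $2Q\cap4s\mathcal B$. Therefore
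$$\mathrm{ent}(Q,s\mathcal B)\le\mathrm{ent}(Q,2s\mathcal B)+Cns^{-2/3}.$$
Sum this over $s,2s,4s,\dots$ ∎

**Lemma 12** *Let $K$ be compact, convex and origin-symmetric, with $\mathrm{ent}(K,s\mathcal B)\le Cn/s$ for $s\ge1$. Then $\Psi(K/t)\le C'nt^{-2/3}$ for all $t>0$.*

*Proof.* Since $\mathrm{ent}(\mathcal B,s\mathcal B)\le n\ln(3/s)$ for $s<1$, the hypothesis holds for all $s>0$ with a larger constant. Let $h=h_{K\cap s\mathcal B}(g)$. Dudley's inequality gives $\mathbb Eh\le Cn\sqrt s$. The variance of $h$ is at most the squared radius of $K\cap s\mathcal B$, which is at most $\frac\pi2(\mathbb Eh)^2$. So $\mathbb Eh^2\le Cn^2s$.

Every $v\in K$ satisfies $\langle v,g\rangle\le(1+|v|/(s\sqrt n))\,h$. Maximizing over $|v|$ in (1) gives
$$f_{K/t}(g)\le\frac ht+\frac{h^2}{2s^2n}.$$
Thus $\Psi(K/t)\le Cn(\sqrt s/t+1/s)$. Take $s=t^{2/3}$. ∎

**Lemma 13** *We have $\mathrm{ent}(\mathcal B,tQ)\le Cnt^{-2/5}$ for $t\ge1$.*

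*Proof.* Let $Q_*=MQ$ be as in Prop. 10. After rotating $Q_*$, we may take $M$ positive definite, with eigenvalues $\beta_i$. Let $U_\lambda$ be spanned by the eigenvectors with $\beta_i\ge\lambda$, and let $d(\lambda)=\dim U_\lambda$. We claim that
$$d(\lambda)\le Cn\lambda^{-2/3}\qquad\text{for all }\lambda>0.\tag{5}$$

Since $d(\lambda)\le n$, we may assume that $\lambda$ exceeds a large constant. Let $\Pi$ project onto $U_\lambda$. The polytope $K=\lambda\Pi Q=\lambda\Pi M^{-1}Q_*$ is the image of $Q_*$ under a contraction, so Lemma 12 applies to it. For $s$ a large multiple of $n$, a single translate of $s\mathcal B$ covers $K$. By symmetry, $K\subseteq B(Cn^{3/2})$. As $B(1)\subseteq D$, we get $\|\Pi A\|\le Cn^{3/2}/\lambda$, and therefore $2n^{-3}\|\Pi A\|_F^2\le d(\lambda)/4$.

By (4), $\mathrm{tr}(\Pi\Gamma)\ge d(\lambda)/2$. Moreover,
$$\langle\Pi v_j,z-v_j\rangle=\langle\Pi v_j,z\rangle-|\Pi v_j|^2\le f_{2^{-j}\Pi Q}(z).$$
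The polytope $\Pi Q$ has at most $N$ edge directions. So Theorem 9(a) applies to it, although the algorithm does not know $\Pi$. We obtain
$$\frac{d(\lambda)}4\le13\sum_{j=0}^J2^{j/2}\,\Psi\Big(\frac K{2^j\lambda}\Big)\le Cn\lambda^{-2/3}\sum_{j\ge0}2^{-j/6},$$
which is (5).

For $s>0$ we have $M\mathcal B\subseteq s\mathcal B+M(\mathcal B\cap U_s)$. The last ellipsoid contains $s\mathcal B\cap U_s$, so the usual packing argument in $U_s$ gives
$$\mathrm{ent}(M\mathcal B,2s\mathcal B)\le\sum_{\beta_i\ge s}\ln\frac{3\beta_i}s=d(s)\ln3+\int_s^\infty d(\lambda)\,\frac{\mathrm d\lambda}\lambda\le Cns^{-2/3}.$$
With $2s=t^{3/5}\le t$, we conclude that
$$\mathrm{ent}(\mathcal B,tQ)=\mathrm{ent}(M\mathcal B,tQ_*)\le\mathrm{ent}(M\mathcal B,2s\mathcal B)+\mathrm{ent}(2s\mathcal B,tQ_*)\le Cnt^{-2/5}.\qquad∎$$

Lemmas 11 and 13 prove Theorem 2.

## 5 Computing the volume

We reduce the volume to a Gaussian integral, and the integral to a convex program with a number of stages independent of $n$. It suffices to achieve the factor $e^{12\varepsilon n}$, with $1/\varepsilon$ a large integer. We may also assume $n\ge1/\varepsilon$. Otherwise, replace $P$ by its $(1/\varepsilon)$-fold Cartesian power, which has at most $N/\varepsilon$ edge directions, and take a root of the answer.

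Compute $A$ by Theorem 2, and choose $a=(C/\varepsilon)^{5/2}$ so that both of its bounds are at most $\varepsilon n$ at $t=a$. Put $P'=a\varepsilon^{-2}AP$ and $D'=P'-P'$. Then
$$\mathrm{ent}(\mathcal B,\varepsilon^2D')\le\varepsilon n,\qquad\mathrm{ent}(P',a^2\varepsilon^{-2}\mathcal B)\le\varepsilon n.\tag{6}$$
Let $\Lambda=\lceil a^4\varepsilon^{-5}\rceil$ and $V_0=\frac12\mathrm{dist}(\cdot,P')^2$, and define
$$Z=\sup_x\int_{\mathbb R^n}\exp\Big(-V_0(y)-\frac{|y-x|^2}{2\Lambda}\Big)\,dy .$$

**Lemma 14** $|\ln Z-\ln\mathrm{vol}(P')|\le5\varepsilon n$.

*Proof.* By (6), some translate of $a^2\varepsilon^{-2}\mathcal B$ contains a fraction $e^{-\varepsilon n}$ of $P'$. Taking $x$ at its center gives $Z\ge e^{-3\varepsilon n/2}\mathrm{vol}(P')$. In the other direction,
$$Z\le\int_0^\infty\mathrm{vol}(P'+B(s))\,se^{-s^2/2}ds\le\mathrm{vol}(P'+\mathcal B)\int_0^\infty\max\Big(1,\frac s{\sqrt n}\Big)^nse^{-s^2/2}ds .$$
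The last integral is at most $1+(2/n)^{n/2}(n/2)!\le2$. By (6) again, $\mathrm{vol}(P'+\mathcal B)\le e^{\varepsilon n}\mathrm{vol}(P'+\varepsilon^2D')$.

We bound this volume by a convolution argument in the style of Rogers and Shephard. A point of $P'+\varepsilon^2D'$ has the form $y=(1+\varepsilon^2)p-\varepsilon^2q$ with $p,q\in P'$, and then
$$(1+\varepsilon^2)p+\varepsilon P'\subseteq(1+\varepsilon+\varepsilon^2)P'\cap\big(y+(\varepsilon+\varepsilon^2)P'\big).$$
The volume of the intersection, integrated over all $y$, is $(1+\varepsilon+\varepsilon^2)^n(\varepsilon+\varepsilon^2)^n\mathrm{vol}(P')^2$. Dividing by $\varepsilon^n\mathrm{vol}(P')$ gives $\mathrm{vol}(P'+\varepsilon^2D')\le e^{3\varepsilon n}\mathrm{vol}(P')$. Finally, $2\le e^{\varepsilon n}$. ∎

Now set $\eta=\delta=\varepsilon/\Lambda$ and $T=\Lambda/\eta$, and let $z$ be the sample for these parameters. For $\xi\in\{g,z\}$, define the operators
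$$\mathcal UV(x)=-\ln\mathbb E\,e^{-V(x+\sqrt\eta g)},\qquad\mathcal S_\xi V(x)=\min_u\Big(\mathbb EV(x+u+\sqrt\eta\,\xi)+\frac{|u|^2}{2\eta}\Big).$$
Since $T\eta=\Lambda$, we have
$$\ln Z=\tfrac n2\ln(2\pi\Lambda)-\inf_x\mathcal U^TV_0(x).\tag{7}$$
Iterating $\mathcal S_g$ is a time discretization of the Boué–Dupuis formula [7]. Nested expectations and optimizations are used for discrete partition functions in [16].

**Lemma 15** $|\mathcal S_z^TV_0(x)-\mathcal U^TV_0(x)|\le6\varepsilon n$ *for all $x$.*

*Proof.* Let $E$ contain the edge directions of $P'$, and put $V_t=\mathcal S_g^tV_0$. We first show that $V_t$ is convex, has a Lipschitz gradient, and has Hessians in $\mathcal H_t(E)$. For $t=0$ this follows from (3).

Given the statement for $t$, the function $W(x)=\mathbb EV_t(x+\sqrt\eta g)$ is smooth, with Hessians in $\mathcal H_t(E)$. The minimizer $p=x+u$ solves $p+\eta\nabla W(p)=x$, and $\nabla V_{t+1}(x)=\nabla W(p)$. Differentiating gives $\nabla^2V_{t+1}(x)=\varphi(\nabla^2W(p))\in\mathcal H_{t+1}(E)$.

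Theorem 9(b) now gives $|\mathcal S_zV_t-\mathcal S_gV_t|\le5\eta\delta n$ for $t<T$.

To compare $\mathcal S_g$ with $\mathcal U$, fix $x$ and its minimizer $u$. Let $q$ be the density of $x+u+\sqrt\eta g$. Let $\nu$ be the probability density proportional to $\exp(-V_t(y)-|y-x|^2/(2\eta))$. Direct computation, with the optimality condition $u/\eta=-\mathbb E_q\nabla V_t$, gives
$$\mathcal S_gV_t(x)-\mathcal UV_t(x)=\mathbb E_q\ln(q/\nu),\qquad\nabla\ln(q/\nu)=\nabla V_t-\mathbb E_q\nabla V_t .$$
The density $\nu$ is $(1/\eta)$-strongly log-concave. Apply the logarithmic Sobolev inequality for $\nu$, and then the Poincaré inequality for $q$ [3]:
$$0\le\mathbb E_q\ln(q/\nu)\le\frac\eta2\,\mathbb E_q|\nabla V_t-\mathbb E_q\nabla V_t|^2\le\frac{\eta^2}2\,\mathbb E_q\|\nabla^2V_t\|_F^2\le\frac{\eta^2n}2 .$$

All three operators are monotone and commute with adding constants, so they do not increase uniform distances. Comparing both $\mathcal S_z^tV_0$ and $\mathcal U^tV_0$ with $V_t$, the errors add up to at most $T(5\eta\delta+\eta^2/2)n\le6\varepsilon n$. ∎

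It remains to compute $\omega=\min_x\mathcal S_z^TV_0(x)$. Unfolding the recursion gives
$$\omega=\min\ \mathbb E\Big[V_0\Big(x+\sum_{t=1}^T(u_t+\sqrt\eta\,z_t)\Big)+\sum_{t=1}^T\frac{|u_t|^2}{2\eta}\Big].$$
Here the $z_t$ are independent copies of $z$, and the minimum is over $x$ and over all functions $u_t$ of $z_1,\dots,z_{t-1}$. This is a finite convex program. Since $T$ and $1/\delta$ are polynomial in $1/\varepsilon$, there are $N^{\mathrm{poly}(1/\varepsilon)}$ sequences $(z_1,\dots,z_T)$. The objective and its gradient need one nearest point for each sequence.

We bound the cost in the norm $(|x|^2+\sum_t\mathbb E|u_t|^2)^{1/2}$, for which the gradient is $(T+1+1/\eta)$-Lipschitz. Start from any $x\in P'$ and $u=0$, where the objective is at most $3\Lambda n/2$. At a minimizer, therefore, $\sum_t\mathbb E|u_t|^2\le3\eta\Lambda n$. By Jensen's inequality, also $\mathrm{dist}(x+\sum_t\mathbb Eu_t,P')^2\le3\Lambda n$. The diameter of $P'$ is polynomial in $n/\varepsilon$ by Lemma 11, and hence so is the distance from the start to a minimizer. Gradient descent thus finds $\tilde\omega$ with $|\tilde\omega-\omega|\le\varepsilon n$ in $(n/\varepsilon)^{O(1)}$ steps.

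The algorithm returns
$$\frac{(2\pi\Lambda)^{n/2}\,e^{-\tilde\omega}}{(a\varepsilon^{-2})^n\,|\det A|},$$
corrected by the determinant of the coordinate change of Sect. 2. By (7) and Lemmas 14 and 15, this is within $e^{12\varepsilon n}$ of $\mathrm{vol}(P)$. Theorem 1 follows.

## 6 A lower bound

We prove Theorem 3 by pushing inwards those facets of a permutohedron that the algorithm has not seen. Let $k=\lfloor(17\varepsilon)^{-2/7}\rfloor$, so that $2\le k\le n/2$. Write $x(S)=\sum_{i\in S}x_i$ and $b(S)=|S|(2k-|S|)/2$, and consider
$$K=\sum_{1\le i<j\le2k}[-\tfrac12,\tfrac12](e_i-e_j)=\{x\in\mathbb R^{2k}:x([2k])=0,\ x(S)\le b(S)\text{ for all }S\}.$$
We view $K$ in $\mathbb R^{2k-1}$ by deleting a coordinate. Its volume is the number of spanning trees on $2k$ nodes, namely $(2k)^{2k-2}$ [22]. For all $S,S'$,
$$b(S)+b(S')-b(S\cup S')-b(S\cap S')=|S\setminus S'|\cdot|S'\setminus S|.\tag{8}$$

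For $|S|=k$, call $\{x\in K:x(S)>b(S)-\frac12\}$ a *cap*. We need three properties of caps.

First, distinct caps are disjoint, since (8) gives $x(S)+x(S')\le b(S)+b(S')-1$ on $K$.

Second, by (8), lowering $b$ by $\frac12$ on any family of $k$-sets leaves it submodular. So removing any family of caps leaves a polytope whose edges are parallel to vectors $e_i-e_j$ [13]. This polytope contains $K/2$.

Third, the facet $x(S)=b(S)$ is a translate of a product of two permutohedra on $k$ elements. For $i\in S$ and $j\notin S$, the cap contains the sum of this facet and $[0,\frac12)(e_j-e_i)$, which has volume $\frac12k^{2k-4}$. Removing at least half of the caps therefore removes at least the fraction
$$\frac14\binom{2k}k\frac{k^{2k-4}}{(2k)^{2k-2}}=\binom{2k}k\frac1{4^kk^2}\ge\frac1{2k^{5/2}}$$
of the volume.

Let $P\subset\mathbb R^n$ be the product of $q=\lfloor n/(2k-1)\rfloor\ge n/(4k)$ copies of $K$ and a unit cube in the remaining coordinates. Suppose that an algorithm makes at most $\frac12\binom{2k}k$ calls on $P$. In each copy of $K$, every answer lies in at most one cap. Remove from each copy all caps that contain no answer, and let $\tilde P$ be the resulting product.

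Then $\tilde P\subseteq P$ contains all the answers, so they are valid for $\tilde P$ too. Both polytopes admit the same radii, with $L=O(\log n)$, and the same superset of at most $n^2$ edge directions. The algorithm thus returns the same value on both. However,
$$\frac{\mathrm{vol}(P)}{\mathrm{vol}(\tilde P)}\ge\exp\Big(\frac q{2k^{5/2}}\Big)\ge\exp\Big(\frac n{8k^{7/2}}\Big)>e^{2\varepsilon n},$$
so it errs on one of them. A correct algorithm needs more than $\frac12\binom{2k}k\ge2^{k-1}$ calls, and Theorem 3 follows.
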